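\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}

\title{Slow observables and small time reachable sets\\ of quantum systems with free phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note characterizes approximate controllability in arbitrarily small time for a class of bilinear quantum systems driven by bounded potentials. It holds if and only if the phase of the wave function can be changed in arbitrarily small time, and the constants are the only bounded functions whose commutator with the drift is bounded. The first condition is satisfied by one generic continuous potential. Under it, we determine the small time reachable set exactly, and the temporal diameter up to a universal factor. The drift may be unbounded and nonlocal. It is assumed to be real, with a core which is an algebra of step functions or of smooth functions of one variable (of several variables, if the particle has internal levels). We also show that every unbounded self-adjoint drift has zero temporal diameter for a generic bounded control operator.
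\end{abstract}

\section{INTRODUCTION}

\subsection{Controlled quantum systems}

A closed quantum system placed in external fields of intensities $u_1,\dots,u_m$ obeys an equation of the form
\begin{equation}\label{EQ_main}
\ii\frac{\mathrm{d}\psi}{\mathrm{d}t}=\Big(A+\sum_{j=1}^m u_j(t)B_j\Big)\psi .
\end{equation}
We take the state in the unit sphere $\mathbf{S}_H$ of $H=L^2(X,\mu;\mathbf{C}^\nu)$, where $(X,\mu)$ is a probability space and $H$ is separable. The integer $\nu$ counts the internal levels. The drift $A$ is a self-adjoint operator on $L^2(X,\mu;\mathbf{C})$ which acts on each component. Each $B_j$ is the multiplication by a bounded measurable function whose values are Hermitian matrices. The controls are real and piecewise constant, with no bound on their size.

The main case is $\nu=m=1$. By the spectral theorem, it contains every pair $(A,B)$ of self-adjoint operators in which $B$ is bounded with simple spectrum.

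We make no hypothesis on the spectrum of $A$, but we require some compatibility between $A$ and the potentials.

\begin{assumption}\label{ASS_1}
The drift has the following properties.
\begin{enumerate}
\item $A$ is real, that is, it commutes with complex conjugation.
\item $A$ has a core $\mathcal D\subset L^\infty$ such that $F(a_1,\dots,a_n)\in\mathcal D$ for all $a_1,\dots,a_n$ in $\mathcal D$ and all $F:\mathbf C^n\to\mathbf C$ of class $C^\infty$ in the real sense.
\item At least one of the following holds:

(a) each element of $\mathcal D$ takes finitely many values;

(b) $X=\mathbf T=\mathbf R/2\pi\mathbf Z$, with any Borel probability measure, and $\mathcal D=C^\infty(\mathbf T)$;

(c) $\nu\geq2$.
\end{enumerate}
\end{assumption}

Case (a) contains the real symmetric matrices. Case (b) contains systems on an interval, since $\mu$ may be carried by an arc. In case (c), $\mathcal D$ may be the algebra of smooth functions on any compact manifold.

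\subsection{Temporal diameter}

Let $\mathcal R_{<T}(\psi_0)$ be the set of states reached from $\psi_0$ in time less than $T$. We set
$$
\tau(\psi_0,\psi_1)=\inf\big\{T>0 : \psi_1\in\overline{\mathcal R_{<T}(\psi_0)}\big\}.
$$
The \emph{small time reachable set} from $\psi_0$ is $\{\psi_1:\tau(\psi_0,\psi_1)=0\}$. The \emph{temporal diameter} $\rho$ is the supremum of $\tau$ on $\mathbf S_H\times\mathbf S_H$. Since the propagators are unitary, $\tau$ is lower semicontinuous and satisfies the triangle inequality.

Boussa\"id, Caponigro and Chambrion \cite{BCC} proved that $\rho>0$ if $A$ is bounded, or if $B$ has an eigenvector in $D(A)$. They also gave an example with $\rho=0$: the drift $|\Delta|^\alpha$, $\alpha>5/2$, with $B=\cos\theta$, on the odd functions of the circle. They left the following question open: ``Is there a simple criterion for $\rho=0$ when $A$ is unbounded and $B$ has no eigenvalue?''

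This note gives such a criterion under Assumption \ref{ASS_1} (Theorem \ref{TH_main}). Two conditions are clearly necessary. The system must have \emph{free phases}: states with the same modulus must be joined in arbitrarily small time. And there must be no nonconstant \emph{slow observable}, that is, no nonconstant bounded function whose commutator with $A$ is bounded. We prove that the two conditions together are sufficient. More precisely, when the phases are free, the mean values of the slow observables are the only constraints on the small time reachable set.

The phases are free for a generic continuous potential, whatever the drift. For such a potential the question is thus reduced to a linear one about $A$ alone. Genericity cannot be dropped (Proposition \ref{PRO_counter}). By a separate and simpler argument, which does not use Assumption \ref{ASS_1}, we show that a drift admits a bounded control operator with $\rho=0$ if and only if it is unbounded (Theorem \ref{TH_generic}).

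\subsection{Earlier work}

Obstructions to small time controllability of Schr\"odinger equations were found in \cite{BCT,BBS}. Small time control of the phase by several smooth potentials was obtained in \cite{DN,CP}. Beauchard and Pozzoli gave the first Schr\"odinger equations which are approximately controllable in small time \cite{BP1}, and deduced this property from the control of phases on $\mathbf T^d$ and $\mathbf R^d$ \cite{BP2}; see \cite{Poz,Par} for extensions. The method of \cite{BP2} uses the particular form of the Laplacian to generate flows of vector fields. Theorem \ref{TH_main} says exactly for which drifts satisfying Assumption \ref{ASS_1} the same implication holds. It does not contain the scalar results of these papers in dimension two or more.

In finite dimension, bounds on the control time are given in \cite{AC,Cha,CM}, and lower bounds based on the symmetries of the controls in \cite{WB}. The distance attached below to the slow observables is the spectral distance of Connes \cite{Con}.

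Two ideas of our proof come from quantum algorithms. The catalyst of Proposition \ref{PRO_catalyst} is that of Belovs and Yolcu \cite{BY,Yol}, who work in finite dimension and discrete time, with an unlimited auxiliary system and an interaction that can be switched off. Proposition \ref{PRO_amplify} uses amplitude amplification \cite{BHMT}. System (\ref{EQ_main}) has no such auxiliary system, and its drift cannot be stopped. Our main step (Proposition \ref{PRO_removal}) shows that this costs only a universal factor in time, even when $A$ is unbounded and $B$ has continuous spectrum.

\subsection{Content of the paper}

Section \ref{SEC_necessary} discusses the two necessary conditions. Section \ref{SEC_tools} compares (\ref{EQ_main}) with a system having auxiliary levels. The criterion is stated and proved in Section \ref{SEC_criterion}. Section \ref{SEC_examples} contains examples and the result on arbitrary unbounded drifts.

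\section{TWO NECESSARY CONDITIONS}\label{SEC_necessary}

Inner products are antilinear in the first variable. We write $|\psi|$ for the function $x\mapsto|\psi(x)|$, and integrals without further indication are taken with respect to $\mu$. A \emph{density} is a nonnegative function with integral one.

\subsection{Free phases}

\begin{definition}
System (\ref{EQ_main}) has \emph{free phases} if $\tau(\psi,\psi')=0$ for all $\psi,\psi'$ in $\mathbf S_H$ such that $|\psi|=|\psi'|$ almost everywhere.
\end{definition}

For $\nu\geq2$, the phase thus includes the direction of $\psi(x)$ in $\mathbf C^\nu$. When the phases are free, $\tau(\psi_0,\psi_1)$ depends only on the two moduli. We then write it $\tau(|\psi_0|,|\psi_1|)$. It is lower semicontinuous for the $L^2$ convergence of the moduli.

\begin{proposition}\label{PRO_phases}
1) Let $\nu=m=1$ and let $\mu$ be a Borel measure on a compact metric space $X$. There is a dense $G_\delta$ set $\mathcal W\subset C(X,\mathbf R)$ such that, for every $W$ in $\mathcal W$ and every drift, the system with $B_1=W$ has free phases. These operators $B_1$ have simple spectrum, and no eigenvalue if $\mu$ has no atom.

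2) Let $\nu=2$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $W_1,\dots,W_l$ be bounded real functions which generate the $\sigma$-algebra of $X$. For every drift, the system with control operators $\sigma_1,\sigma_2,W_1\sigma_3,\dots,W_l\sigma_3$ has free phases.
\end{proposition}

\begin{proof}
As $\eta\to0$, the propagator $e^{-\ii(\eta A+sB_j)}$, of duration $\eta$, tends strongly to $e^{-\ii sB_j}$ \cite[Theorems VIII.21 and VIII.25]{RS}. Hence $\tau(\psi,Z\psi)=0$ for every $Z$ in the strongly closed group of unitary operators $\mathcal Z$ generated by the $e^{\ii sB_j}$.

For 1) we use the category argument of Kaufman \cite{Kau}. Let $z$ be a measurable function of modulus one and let $\varepsilon>0$. The set of $W$ such that $\|e^{\ii sW}-z\|<\varepsilon$ for some $s$ is open. It is also dense. Indeed, given $W$ and a large $s$, Lusin's theorem gives a continuous $\vartheta:X\to[-\pi,\pi]$ with $\|e^{\ii\vartheta}-ze^{-\ii sW}\|<\varepsilon$, and $W+\vartheta/s$ belongs to the set. Let $\mathcal W$ be the intersection of these sets for $1/\varepsilon\in\mathbf N$ and $z$ in a countable $L^2$-dense family. For $W$ in $\mathcal W$, the group $\mathcal Z$ contains all the functions of modulus one. This gives free phases. It also shows that $1$ is cyclic for $B_1$, and that a level set of $W$ with positive measure is an atom.

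For 2), the bounded skew-adjoint $Y$ such that $e^{sY}\in\mathcal Z$ for all $s$ form a Lie algebra $\mathfrak z$, by the Lie product formulas. Consider the real $f\in L^\infty$ such that $f\,\mathfrak{su}(2)\subset\mathfrak z$. They include $1,W_1,\dots,W_l$. They form an algebra, since $[\mathfrak{su}(2),\mathfrak{su}(2)]=\mathfrak{su}(2)$, and this algebra is stable under bounded pointwise limits. By the monotone class theorem it contains all real bounded functions. Hence $\mathcal Z$ contains every measurable map from $X$ to $SU(2)$, and $SU(2)$ is transitive on the spheres of $\mathbf C^2$.
\end{proof}

\subsection{Slow observables}

\begin{definition}
For a real function $f$ in $L^\infty$, let
$$
L(f)=\sup\{2|\mathrm{Im}\langle f\chi,A\chi\rangle| : \chi\in D(A),\ \|\chi\|\leq1\}.
$$
We say that $f$ is a \emph{slow observable} if $L(f)<\infty$.
\end{definition}

By polarization, $L(f)$ is the norm of $[A,f]$, seen as a form on $D(A)$. For two densities $p_0,p_1$, we set
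$$
d(p_0,p_1)=\sup\Big\{\int f(p_1-p_0) : L(f)\leq1\Big\}.
$$
The supremum of $d$ over all pairs of densities is
$$
d_A=\sup\{\operatorname{ess\,sup}f-\operatorname{ess\,inf}f : L(f)\leq1\}\in[0,+\infty].
$$

\begin{proposition}\label{PRO_lower}
For all $\psi_0,\psi_1$ in $\mathbf S_H$, one has $\tau(\psi_0,\psi_1)\geq d(|\psi_0|^2,|\psi_1|^2)$. In particular $\rho\geq d_A$.
\end{proposition}

\begin{proof}
A solution which starts in $D(A)^\nu$ stays there. Since $\langle f\psi,B_j\psi\rangle$ is real, the derivative of $\int f|\psi|^2$ is $2\,\mathrm{Im}\langle f\psi,A\psi\rangle$. Hence $\int f|\psi|^2$ varies by at most $TL(f)$ in time $T$. This bound extends by continuity to all initial states and to the closures of the reachable sets.
\end{proof}

\begin{remark}
When $B$ has simple spectrum, both obstructions of \cite{BCC} are of this kind. If $A$ is bounded, every $f$ is slow. If $B$ has an eigenvector in $D(A)$, the indicator of the corresponding atom is slow.
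\end{remark}

\section{AUXILIARY LEVELS}\label{SEC_tools}

\subsection{Notations}

For any integer $n$, we consider two kinds of unitary operators on $L^2(X,\mu;\mathbf C^n)$:
\begin{itemize}
\item the multiplications by measurable maps from $X$ to $U(n)$, to which we give duration zero;
\item the operators $e^{-\ii t\Lambda A}$, where $t\geq0$ and $\Lambda$ is a constant diagonal matrix with entries $\kappa_1,\dots,\kappa_n$ in $\{-1,0,1\}$, to which we give duration $t$.
\end{itemize}
Let $\mathcal G_T$ be the set of finite products of such operators with total duration at most $T$, the integer $n$ being arbitrary. On each level, the drift may thus run forward, run backward, or be stopped.

The set $\mathcal G_T$ is stable under inversion. It is also stable under direct sums: complete both products to duration $T$ with $\Lambda=0$, and refine the two subdivisions of $[0,T]$. Two vectors with the same modulus differ by an operator of the first kind.

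\subsection{A technical computation}

For functions $a,a'$ on $\mathbf T$, we write $(a\otimes a')(x,y)=a(x)a'(y)$. For a distribution $b$ on $\mathbf T\times\mathbf T$, let
$$
N(b)=\sup\{|b(\bar z\otimes z)| : z\in C^\infty(\mathbf T),\ |z|=1\}.
$$
We call $b$ antisymmetric if the exchange of $x$ and $y$ changes its sign.

\begin{proposition}\label{PRO_circle}
If $b$ is antisymmetric, then $|b(\bar w\otimes w)|\leq N(b)$ for every $w$ in $C^\infty(\mathbf T)$ such that $\max|w|<1$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of antisymmetric distributions such that $N(b)\leq1$. By homogeneity, it is enough to prove that $|b(\bar w\otimes w)|\leq1$ for $b$ in $\mathcal N$.

\emph{Step 1: $\mathcal N$ is bounded.} Write $\delta g(x,y)=g(y)-g(x)$. For $g$ smooth and real and $z$ smooth of modulus one, consider
\begin{equation}\label{EQ_entire}
t\mapsto b\big((\bar z\otimes z)\,e^{\ii t\,\delta g}\big).
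\end{equation}
Since $b$ has finite order, this function is entire, of exponential type at most $2\|g\|_\infty$. It is bounded by $N(b)$ on $\mathbf R$. By Bernstein's inequality \cite[Chapter 11]{Boas}, its derivative at $0$ has modulus at most $2\|g\|_\infty N(b)$. Separating real and imaginary parts, we get
\begin{equation}\label{EQ_bernstein}
N(\delta g\,b)\leq4\|g\|_\infty N(b)
\end{equation}
for every smooth complex $g$ and every distribution $b$.

Let $b\in\mathcal N$, $e_l(x)=e^{\ii lx}$ and $\omega=e^{\ii(y-x)}$. The Fourier coefficients of $b$ are the numbers $c_l(n)=b(e^{\ii lx}\omega^n)$, with $l,n\in\mathbf Z$. Put $N'=\sup_lN(\delta e_l\,b)\leq4$. From $\delta e_l=e^{\ii lx}(\omega^l-1)$ we get
$$
e^{\ii lx}(\omega-1)^2=(\omega-1)\,\delta e_l-\omega\,\delta e_1\,\delta e_{l-1}.
$$
Since $\omega^n=\bar e_n\otimes e_n$, this identity and (\ref{EQ_bernstein}) give
\begin{equation}\label{EQ_second}
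|c_l(n+2)-2c_l(n+1)+c_l(n)|\leq6N'.
\end{equation}
By antisymmetry $c_l(l)=-c_l(0)$, while $c_l(l)-c_l(0)=b(\delta e_l)$. Thus $|c_l(0)|=|c_l(l)|\leq N'/2$. For $l\neq0$, summing (\ref{EQ_second}) between $0$ and $l$ gives $|c_l(1)-c_l(0)|\leq CN'|l|$, and then
\begin{equation}\label{EQ_growth}
|c_l(n)|\leq CN'(1+|l|+|n|)^2 .
\end{equation}
Here $C$ denotes absolute constants. Moreover $|c_0(n)|\leq1$. It follows that
\begin{equation}\label{EQ_C5}
|b(F)|\leq C\|F\|_{C^5}\quad\mbox{for all }b\in\mathcal N.
\end{equation}
In particular, $\mathcal N$ is sequentially compact for the weak convergence of distributions.

\emph{Step 2: an element of $\mathcal N$ supported by the diagonal is zero.} Such a $b$ annihilates the functions which vanish to a high enough order on the diagonal \cite[Theorem 2.3.3]{Hor}. Hence (\ref{EQ_entire}) is a polynomial. Being bounded, it is constant, so that $N'=0$. By (\ref{EQ_growth}), $c_l=0$ for $l\neq0$. By (\ref{EQ_second}), $c_0$ is affine. It is also bounded and vanishes at $0$, so that $c_0=0$.

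\emph{Step 3: random phases.} Let
$$
\zeta(x)=\exp\ii(\xi_0+\xi_1\cos x+\xi_2\sin x),
$$
where $\xi_0,\xi_1,\xi_2$ are independent, $\xi_0$ is uniform on $\mathbf T$, and $\xi_1,\xi_2$ are centered Gaussian variables of variance $R$. Then
$$
\mathbf E\big[\bar\zeta^{\,n}\otimes\zeta^n\big]=e^{-n^2R(1-\cos(y-x))}.
$$
Let $b\in\mathcal N$ and $b_R=e^{-R(1-\cos(y-x))}b$. The case $n=1$ shows that $b_R\in\mathcal N$. Every weak limit point of $b_R$ as $R\to\infty$ is supported by the diagonal. By Steps 1 and 2, $b_R$ tends weakly to zero.

The random function
$$
z=\frac{w+\zeta}{1+\bar w\zeta}=w+\sum_{n\geq1}w_n\zeta^n,
$$
where $w_n=(1-|w|^2)(-\bar w)^{n-1}$, is smooth and has modulus one. The $w_n$ decay geometrically in every $C^s$ norm, so we may take expectations term by term. The average over $\xi_0$ removes the cross terms, and
$$
\mathbf E\,b(\bar z\otimes z)=b(\bar w\otimes w)+\sum_{n\geq1}b_{n^2R}(\bar w_n\otimes w_n).
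$$
The left side has modulus at most one. The sum tends to zero as $R\to\infty$, by (\ref{EQ_C5}) and dominated convergence.
\end{proof}

\begin{remark}\label{REM_dim}
The statement is false on $\mathbf T^2$. For a nonconstant smooth $g$, the nonzero antisymmetric form $b(a\otimes a')=\int_{\mathbf T^2}g\,\mathrm da\wedge\mathrm da'$ has $N(b)=0$. This is why case (b) of Assumption \ref{ASS_1} is one-dimensional.
\end{remark}

\subsection{Grothendieck's inequality}

\begin{thm}\label{TH_Grothendieck}
There is a constant $K_G<1.79$ with the following property. Let $Y$ be a compact Hausdorff space and $\beta$ a bounded bilinear form on $C(Y,\mathbf R)$. If the finite families $(s_i)$ and $(s_i')$ satisfy $\sum_is_i^2\leq1$ and $\sum_i(s_i')^2\leq1$ on $Y$, then $|\sum_i\beta(s_i,s_i')|\leq K_G\|\beta\|$.
\end{thm}

\begin{proof}
This is Grothendieck's inequality with the bound of Krivine, see \cite{Pis}.
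\end{proof}

Under Assumption \ref{ASS_1}, fix real functions $r\in\mathcal D$ and $h\in L^2$. For $w$ in $\mathcal D$, define
\begin{equation}\label{EQ_Q}
Q(w)=\int h\,\mathrm{Im}\big(\bar w\,A(rw)\big),
\end{equation}
and let $N_Q$ be the supremum of $\sum_{i=1}^\nu Q(z_i)$ over the $z\in\mathcal D^\nu$ such that $|z|=1$. Since $A$ is real, $Q(\bar w)=-Q(w)$. Hence $Q$ vanishes on real functions, and $N_Q$ is also the supremum of $-\sum_iQ(z_i)$.

\begin{proposition}\label{PRO_velocity}
For every $n$, every $w\in\mathcal D^n$ such that $|w|\leq1$, and all $\kappa_1,\dots,\kappa_n$ in $\{-1,0,1\}$,
$$
\Big|\sum_{i=1}^n\kappa_iQ(w_i)\Big|\leq K_GN_Q.
$$
\end{proposition}

\begin{proof}
We may assume that $N_Q<\infty$. Consider the bilinear form on $\mathcal D$
$$
\beta(a,a')=\int h\,\big(aA(ra')-a'A(ra)\big).
$$
It satisfies $\beta(\bar w,w)=2\ii Q(w)$, and $\beta(a,a')=Q(a+\ii a')$ when $a,a'$ are real. We first prove that
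\begin{equation}\label{EQ_ball}
|Q(w)|\leq N_Q\|w\|_\infty^2\quad\mbox{for }w\in\mathcal D.
\end{equation}
It is enough to show that $|Q(w)|\leq N_Q$ when $\|w\|_\infty<1$.

In case (c), take $z=(w,\sqrt{1-|w|^2},0,\dots,0)$.

In case (a), write $w=\sum_jc_j\mathbf 1_{E_j}$, where the $E_j$ are the level sets of $w$. Their indicators belong to $\mathcal D$. Let $z=\sum_j\zeta_j\mathbf 1_{E_j}$, where the $\zeta_j$ are independent random variables of modulus one and mean $c_j$. Since $\beta(\mathbf 1_{E_j},\mathbf 1_{E_j})=0$, we have $Q(w)=\mathbf E\,Q(z)$.

In case (b), the map $a\mapsto A(ra)$ is continuous from $C^\infty(\mathbf T)$ to $L^2$, by the closed graph theorem. By the kernel theorem, there is an antisymmetric distribution $b$ such that $2\ii\,b(a\otimes a')=\beta(a,a')$, and $N(b)\leq N_Q$. We choose a smooth representative of $w$ with modulus less than one on all of $\mathbf T$, and apply Proposition \ref{PRO_circle}. This proves (\ref{EQ_ball}).

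Now let $w\in\mathcal D^n$ with $|w|\leq1$. Write $w_i=a_i+\ii a_i'$ with $a_i,a_i'$ real. For $\varepsilon>0$, the functions $g=(\varepsilon+\sum a_i^2)^{1/2}$ and $g'=(\varepsilon+\sum(a_i')^2)^{1/2}$ belong to $\mathcal D$, as do their inverses. By (\ref{EQ_ball}), the form $(s,s')\mapsto\beta(gs,g's')$ has norm at most $(1+2\varepsilon)N_Q$ on the real functions of $\mathcal D$, for the $L^\infty$ norm. It extends to their closure, which is an algebra $C(Y,\mathbf R)$ by Gelfand's theorem. We apply Theorem \ref{TH_Grothendieck} to $s_i=\kappa_ia_i/g$ and $s_i'=a_i'/g'$, and let $\varepsilon$ tend to zero.
\end{proof}

\subsection{Removal of the auxiliary levels}

\begin{proposition}\label{PRO_removal}
Let (\ref{EQ_main}) satisfy Assumption \ref{ASS_1} and have free phases. For every $G$ in $\mathcal G_T$ and every unit vector $\Psi$,
$$
\tau(|\Psi|,|G\Psi|)\leq K_GT.
$$
\end{proposition}

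\begin{proof}
Write $K=K_G$. By the triangle inequality, it is enough to treat $G=e^{-\ii T\Lambda A}$. By lower semicontinuity, we may assume that $\Psi\in D(A)^n$. For the same reason, after adding one level, we may assume that $\Psi_n$ is a positive constant and that $\kappa_n=0$.

The path $\Psi(t)=e^{-\ii t\Lambda A}\Psi$ is $C^1$ in $L^2$ and continuous in the graph norm of $A$. Fix $\varepsilon>0$. We interpolate this path linearly on a fine subdivision, and then move the nodes slightly into the core. This gives a continuous piecewise affine path $\chi:[0,T]\to\mathcal D^n$, with $\chi_n=\Psi_n$, such that
$$
\sup_t\|\chi(t)-\Psi(t)\|\leq\varepsilon,\qquad\int_0^T\|\eta(t)\|\,\mathrm dt\leq\varepsilon,
$$
where $\eta=\dot\chi+\ii\Lambda A\chi$. The function $r(t)=|\chi(t)|$ is bounded below by $\Psi_n$. Hence $r(t)\in\mathcal D$ and $w(t)=\chi(t)/r(t)\in\mathcal D^n$. Outside the nodes,
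\begin{equation}\label{EQ_rdot}
\dot r=\sum_i\kappa_i\,\mathrm{Im}\big(\bar w_iA(rw_i)\big)+\mathrm{Re}(\bar w\cdot\eta).
\end{equation}

We now measure how well (\ref{EQ_main}) can follow $r(t)$. Fix $\psi_0\in\mathbf S_H$ with $|\psi_0|=|\Psi|$. Let $\mathcal M_t$ be the closed convex hull in $L^2$ of $\{|\psi|:\tau(\psi_0,\psi)\leq Kt\}$. It is a weakly compact subset of the unit ball. For real $g$ in $L^2$, put
$$
\Phi_t(g)=\max_{h\in\mathcal M_t}\int hg .
$$
This quantity is $1$-Lipschitz in $g$ and nondecreasing in $t$. Moreover, for $\phi\in H$ and $s\geq0$,
\begin{equation}\label{EQ_dynamic}
\Phi_{t+s}(|\phi|)\geq\Phi_t(|e^{\ii KsA}\phi|).
\end{equation}
Indeed, let $\tau(\psi_0,\psi)\leq Kt$, and let $\psi'$ have the modulus of $\psi$ and be pointwise aligned with $e^{\ii KsA}\phi$. Since the phases are free, $\psi''=e^{-\ii KsA}\psi'$ satisfies $\tau(\psi_0,\psi'')\leq K(t+s)$. Inequality (\ref{EQ_dynamic}) then follows from
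$$
\int|\psi|\,|e^{\ii KsA}\phi|=\langle\psi'',\phi\rangle\leq\int|\psi''|\,|\phi|.
$$

Set $\varphi(t)=\Phi_t(r(t))$. Let $t$ be different from the nodes, let $h\in\mathcal M_t$ achieve the maximum in $\varphi(t)$, and define $Q$ by (\ref{EQ_Q}) with this $h$ and $r=r(t)$. For $z\in\mathcal D^\nu$ with $|z|=1$, the vector $\phi_s=e^{\ii KsA}(r(t+s)z)$ satisfies, in $H$,
$$
\phi_s=rz+s\big(\dot rz+\ii KA(rz)\big)+o(s).
$$
Since $r>0$, dominated convergence gives, in $L^2$,
$$
|\phi_s|=r+s\big(\dot r-K\,\mathrm{Im}(\bar z\cdot A(rz))\big)+o(s).
$$
By (\ref{EQ_dynamic}), $\varphi(t+s)\geq\int h|\phi_s|$. Taking the supremum over $z$ after the limit in $s$, we obtain
$$
\liminf_{s\to0^+}\frac{\varphi(t+s)-\varphi(t)}{s}\geq\int h\dot r+KN_Q\geq-\|\eta(t)\|.
$$
The last inequality is obvious if $N_Q=\infty$. Otherwise it follows from (\ref{EQ_rdot}) and Proposition \ref{PRO_velocity}.

Since $t\mapsto r(t)$ is Lipschitz, $\varphi(t)+Ct$ is nondecreasing for some $C$. Thus $\varphi$ is differentiable almost everywhere, and
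$$
\varphi(T)\geq\varphi(0)+\int_0^T\varphi'(t)\,\mathrm dt\geq1-2\varepsilon.
$$
Hence $\Phi_T(|G\Psi|)\geq1-3\varepsilon$ for every $\varepsilon>0$. There are therefore states $\psi$ with $\tau(\psi_0,\psi)\leq KT$ and $\int|\psi||G\Psi|$ arbitrarily close to one. Their moduli tend to $|G\Psi|$, and we conclude by lower semicontinuity.
\end{proof}

\section{A CRITERION FOR APPROXIMATE CONTROLLABILITY IN TIME ZERO}\label{SEC_criterion}

\subsection{Statement}

\begin{thm}\label{TH_main}
Let (\ref{EQ_main}) satisfy Assumption \ref{ASS_1}. Then $\rho=0$ if and only if the phases are free and every slow observable is constant. Moreover, if the phases are free, then:
\begin{enumerate}
\item the small time reachable set from $\psi_0\in\mathbf S_H$ is the set of $\psi_1\in\mathbf S_H$ such that
$$
\int f|\psi_1|^2=\int f|\psi_0|^2
$$
for every slow observable $f$;
\item $d_A\leq\rho\leq9K_G\,d_A\leq17\,d_A$.
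\end{enumerate}
\end{thm}

\subsection{Time estimates with auxiliary levels}

In the next two propositions, we only use the fact that $A$ is real and self-adjoint.

\begin{proposition}\label{PRO_catalyst}
Let $p_0,p_1$ be densities and let $d(p_0,p_1)<\gamma<T$. There exist $G$ in $\mathcal G_T$ and vectors $\Psi_0,\Psi_1$ such that $|\Psi_i|^2=p_i$ and
$$
\mathrm{Re}\langle\Psi_1,G\Psi_0\rangle>\frac{T-\gamma}{T+\gamma}.
$$
\end{proposition}

\begin{proof}
The idea is to find a vector $\chi$ of mass less than $\gamma$ whose current carries $p_0$ to $p_1$. We keep $\chi$ unchanged by exchanging mass with one more level, on which the drift is stopped.

Fix $\gamma'$ with $d(p_0,p_1)<\gamma'<\gamma$. For $\chi\in D(A)^n$, let $j(\chi)=2\,\mathrm{Im}(\bar\chi\cdot A\chi)$. This is the derivative in $L^1$ of $|e^{-\ii sA}\chi|^2$ at $s=0$. The set
$$
\mathcal J=\{j(\chi) : n\geq1,\ \chi\in D(A)^n,\ \|\chi\|^2\leq\gamma'\}
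$$
is convex, by direct sums, and symmetric, by conjugation. For real $f$ in $L^\infty$,
$$
\sup_{q\in\mathcal J}\int fq=\gamma'L(f)\geq\int f(p_1-p_0).
$$
By the Hahn--Banach theorem, $p_1-p_0$ lies in the closure of $\mathcal J$ in $L^1$.

Let $\varepsilon>0$. We can thus choose $\chi$ with $\|\chi\|^2\leq\gamma'$, and then a large integer $M$, such that, with $s=T/M$, the functions
$$
q=|e^{-\ii sA}\chi|^2-|\chi|^2,\qquad g=|q/s-(p_1-p_0)|
$$
satisfy $\int g<\varepsilon$. Note that $\int q=0$. Put
$$
c_l=T(p_0+g)+lq,\qquad0\leq l\leq M.
$$
We have $c_0\geq0$ and $Tp_1\leq c_M\leq T(p_1+2g)$. Since $c_l$ is affine in $l$, all the $c_l$ are nonnegative.

The vectors $(e^{-\ii sA}\chi,\sqrt{c_l})$ and $(\chi,\sqrt{c_{l+1}})$ have the same modulus. Hence an element of $\mathcal G_s$ sends $(\chi,\sqrt{c_l})$ to $(\chi,\sqrt{c_{l+1}})$. By composition, there is $G\in\mathcal G_T$ such that
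$$
G(\chi,\sqrt{c_0})=(\chi,\sqrt{c_M}).
$$
Since $\int c_l\geq T$, the angle between $(\chi,\sqrt{c_l})$ and $(0,\sqrt{c_l})$ is at most $\vartheta=\arctan\sqrt{\gamma'/T}$. The angle between $G(0,\sqrt{c_0})$ and $(0,\sqrt{c_M})$ is therefore at most $2\vartheta$, and $\cos2\vartheta=(T-\gamma')/(T+\gamma')$. After normalization, $(0,\sqrt{c_0})$ and $(0,\sqrt{c_M})$ are within $O(\sqrt\varepsilon)$ of $\Psi_0=(0,\sqrt{p_0})$ and $\Psi_1=(0,\sqrt{p_1})$. The result follows for $\varepsilon$ small enough.
\end{proof}

The next proposition removes the remaining error at the price of a constant factor in time.

\begin{proposition}\label{PRO_amplify}
Let $d_A<\gamma<\infty$. Every pair of densities belongs to the closure $\mathcal C$ in $L^1\times L^1$ of
$$
\{(|\Psi|^2,|G\Psi|^2) : G\in\mathcal G_{9\gamma},\ \|\Psi\|=1\}.
$$
\end{proposition}

\begin{proof}
Let $E_0,E_1$ be sets of positive measure. We apply Proposition \ref{PRO_catalyst} with $T=3\gamma$ to densities carried by $E_0$ and $E_1$. This gives $G_0\in\mathcal G_{3\gamma}$, acting on $n$ levels, such that $\|\mathbf 1_{E_1}G_0\mathbf 1_{E_0}\|>1/2$.

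Let $\Pi_\vartheta$ be the orthogonal projection of $\mathbf C^n\oplus\mathbf C^n$ onto $\{(v\cos\vartheta,v\sin\vartheta):v\in\mathbf C^n\}$. Put $G=G_0\oplus G_0$, $P_0=\mathbf 1_{E_0}\Pi_0$ and $P_1=\mathbf 1_{E_1}\Pi_\vartheta$. The operator $S=P_1GP_0$ has norm $|\cos\vartheta|\,\|\mathbf 1_{E_1}G_0\mathbf 1_{E_0}\|$, and we choose $\vartheta$ so that $\|S\|=1/2$. The reflections $1-2P_i$ have duration zero, so that
$$
G'=G(1-2P_0)G^{-1}(1-2P_1)G
$$
belongs to $\mathcal G_{9\gamma}$. Expanding the product gives
$$
P_1G'P_0=4SS^*S-3S,
$$
whose norm is at least $3/2-4/8=1$. Hence there are unit vectors $\Psi$ carried by $E_0$ such that the mass of $G'\Psi$ on $E_1$ is arbitrarily close to one.

Now let $f_0,f_1$ be real bounded functions, and take for $E_i$ the set where $f_i$ is within $\varepsilon$ of its essential supremum. Letting $\varepsilon$ tend to zero, we find that the supremum of $\int f_0p_0+\int f_1p_1$ over $(p_0,p_1)\in\mathcal C$ is $\operatorname{ess\,sup}f_0+\operatorname{ess\,sup}f_1$. No pair of densities gives a larger value. Since $\mathcal C$ is convex, by direct sums, the Hahn--Banach theorem concludes the proof.
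\end{proof}

\subsection{Proof of Theorem \ref{TH_main}}

\begin{proof}
Assume first that the phases are free. The condition in 1) means that $d(|\psi_0|^2,|\psi_1|^2)=0$. It is necessary by Proposition \ref{PRO_lower}. Conversely, assume that it holds and fix $T>0$. We apply Proposition \ref{PRO_catalyst} with $\gamma$ tending to zero. We obtain $G\in\mathcal G_T$ and $\Psi_0$ such that $|\Psi_0|=|\psi_0|$ and $|G\Psi_0|$ is arbitrarily close to $|\psi_1|$. Proposition \ref{PRO_removal} and lower semicontinuity give $\tau(\psi_0,\psi_1)\leq K_GT$. Since $T$ is arbitrary, this proves 1).

The lower bound in 2) is Proposition \ref{PRO_lower}. Convergence of densities in $L^1$ implies convergence of their square roots in $L^2$. Hence Propositions \ref{PRO_removal} and \ref{PRO_amplify} give $\rho\leq9K_G\gamma$ for every finite $\gamma>d_A$. This proves 2).

Finally, $\rho=0$ implies that the phases are free, and $d_A=0$ exactly when every slow observable is constant. The first assertion thus follows from 2).
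\end{proof}

\section{EXAMPLES AND GENERICITY}\label{SEC_examples}

\subsection{A rotor with arbitrary spectrum}

Let $\mu$ be the normalized Lebesgue measure on $\mathbf T$. Let $(\lambda_k)_{k\in\mathbf Z}$ be a real even sequence of at most polynomial growth, and define $A$ by $Ae_k=\lambda_ke_k$. We consider the single-input system
\begin{equation}\label{EQ_rotor}
\ii\frac{\partial\psi}{\partial t}=A\psi+u(t)W(\theta)\psi,
\end{equation}
where $W$ belongs to the generic set $\mathcal W$ of Proposition \ref{PRO_phases}. Assumption \ref{ASS_1} holds, in case (b). Define the subgroup
$$
\Gamma=\{n\in\mathbf Z:\sup\nolimits_k|\lambda_{k+n}-\lambda_k|<\infty\}.
$$

\begin{proposition}\label{PRO_rotor}
For (\ref{EQ_rotor}), $\tau(\psi_0,\psi_1)=0$ if and only if the Fourier coefficients of $|\psi_0|^2$ and $|\psi_1|^2$ agree on $\Gamma$. If $\lambda_0<\lambda_1<\lambda_2<\cdots$, then $\rho=0$ if and only if the gaps $\lambda_{k+1}-\lambda_k$ are unbounded, and
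$$
\rho\leq\frac{C}{\lambda_1-\lambda_0}+\sum_{j\geq0}\frac{C}{\lambda_{2^{j+1}}-\lambda_{2^j}}
$$
with an absolute constant $C$.
\end{proposition}

\begin{proof}
The matrix elements of $[A,f]$ give
\begin{equation}\label{EQ_Fourier}
|\lambda_{k+n}-\lambda_k|\,|\hat f(n)|\leq L(f).
\end{equation}
So a slow observable has its frequencies in $\Gamma$. It is the weak-$*$ limit of its Fej\'er means. Conversely, $\cos n\theta$ and $\sin n\theta$ are slow for $n$ in $\Gamma$. The first claim follows from Theorem \ref{TH_main}. For an increasing spectrum, $\Gamma$ is $\mathbf Z$ if the gaps are bounded, and $\{0\}$ otherwise.

It remains to bound $d_A$. Let $M=2^j$, and let $P$ and $P'$ be the projections onto the frequencies $|k|\leq M$ and $|k|\geq2M$. For a slow $g$, a comparison of matrix elements gives
$$
P'gP=\int_0^\infty e^{-tA}P'[A,g]Pe^{tA}\,\mathrm dt.
$$
Hence $\|P'gP\|\leq L(g)/(\lambda_{2M}-\lambda_M)$.

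Let $V_M$ be the de la Vall\'ee Poussin kernel. Its $L^1$ norm is at most $3$, and its Fourier coefficients are $1$ for $|n|\leq M$ and $0$ for $|n|\geq2M$. Let $L(f)\leq1$ and $g_j=(V_{8M}-V_{4M})*f$. Since $A$ commutes with translations, $L(g_j)\leq6$. The frequencies of $g_j$ satisfy $4M<|n|<16M$, so that $g_jP=P'g_jP$. Let $D$ be the Dirichlet kernel of order $M$ centered at $\theta$. The product $g_jD$ has degree at most $17M$, so that
$$
(2M+1)|g_j(\theta)|\leq\sqrt{34M+1}\,\|g_jD\|.
$$
As $\|D\|=\sqrt{2M+1}$, we get $\|g_j\|_\infty\leq6\sqrt{17}/(\lambda_{2M}-\lambda_M)$. Finally, $f=V_4*f+\sum_jg_j$, and (\ref{EQ_Fourier}) with $k=0$ bounds the oscillation of $V_4*f$ by $C/(\lambda_1-\lambda_0)$.
\end{proof}

\begin{remark}
For $W$ in $\mathcal W$, the spectrum $|k|\log\log(3+|k|)$ is thus enough for $\rho=0$. The drift $|\Delta|^\alpha$ gives $\rho=0$ if $\alpha>1/2$, and $0<\rho<\infty$ if $0<\alpha\leq1/2$.
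\end{remark}

\subsection{Role of the hypotheses}

The absence of slow observables does not imply that the phases are free. To see this, we use the space $H_o$ of odd functions on the circle, as in \cite{BCC}, with its basis $\phi_k=\sin(k\theta)/\sqrt\pi$. The map $g\mapsto g(\cos\theta)\phi_1$ identifies $H_o$ with $L^2(\mu)$, where $\mu$ is the semicircle law on the arc $[-1,1]$ of $\mathbf T$. Every drift $A\phi_k=\lambda_k\phi_k$ with real eigenvalues of at most polynomial growth then satisfies Assumption \ref{ASS_1}, in case (b).

\begin{proposition}\label{PRO_counter}
Let $\lambda_{2^j}=j$ for $j\geq1$, and let $\lambda_k=0$ for all other $k$. Then $\rho=0$ on $H_o$ for every $B=W(\cos\theta)$ with $W\in\mathcal W$, but $\rho>0$ for $B=\cos\theta$.
\end{proposition}

\begin{proof}
Let $f$ be a slow observable, seen as an even function of $\theta$. We have $\langle\phi_{k+n},f\phi_k\rangle=\hat f(n)-\hat f(2k+n)$. For $n\geq1$ and $j$ large, the choice $k=2^j$ gives
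$$
j\,|\hat f(n)-\hat f(2^{j+1}+n)|\leq L(f).
$$
Hence $\hat f(n)=0$ and $f$ is constant. Theorem \ref{TH_main} gives the first claim.

Now let $B=\cos\theta$. The Bessel functions satisfy $|J_k(s)|\leq k^{-1/3}$ for $k\geq1$ and $s\in\mathbf R$ \cite{Lan}, and
$$
|\langle\phi_k,e^{-\ii sB}\phi_1\rangle|\leq|J_{k-1}(s)|+|J_{k+1}(s)|.
$$
Thus $C=\sup_s\|Ae^{-\ii sB}\phi_1\|$ is finite. By Duhamel's formula, the solution which starts at $\phi_1$ is within $Ct$ of $e^{-\ii s(t)B}\phi_1$, where $s(t)=\int_0^tu$. Its modulus is within $Ct$ of $|\phi_1|$, so that $\rho>0$.
\end{proof}

All the operators $B$ in Proposition \ref{PRO_counter} have the same commutant. Hence no criterion which involves only $A$ and the commutant of $B$ can hold for every $B$.

\begin{remark}
Part 2) of Theorem \ref{TH_main} fails for drifts that are not real. If $A=-\ii\partial_\theta$ on $\mathbf T$, then $d_A=\pi$. But the modulus of every solution is merely translated, so that $\rho=\infty$.
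\end{remark}

\subsection{Arbitrary unbounded drifts}

In this section, $H$ is any separable Hilbert space of infinite dimension, $m=1$, and $B=B_1$ need not be a multiplication operator. Let $\mathcal B$ be the set of self-adjoint operators of norm at most one.

\begin{thm}\label{TH_generic}
Let $A$ be self-adjoint. If $A$ is bounded, then $\rho>0$ for every $B$ in $\mathcal B$. If $A$ is unbounded, then $\rho=0$ for all $B$ in a subset of $\mathcal B$ which is a dense $G_\delta$ for both the norm and the strong topologies. For these $B$, every unitary operator is a strong limit of propagators whose durations tend to zero.
\end{thm}

\begin{proof}
The bounded case is due to \cite{BCC}: the mean value of a nontrivial projection which commutes with $B$ varies with speed at most $2\|A\|$.

Let $A$ be unbounded. Fix a unitary $U$, a finite set $F\subset\mathbf S_H$ and $\varepsilon>0$. Let $\mathcal O$ be the set of $B\in\mathcal B$ for which some propagator $\Upsilon$ of duration less than $\varepsilon$ satisfies $\|\Upsilon\psi-U\psi\|<\varepsilon$ for all $\psi\in F$. By Duhamel's formula, $\mathcal O$ is strongly open. By separability and Baire's theorem, it is enough to prove that $\mathcal O$ is dense in norm.

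By the spectral theorem, we may start from an operator $B$ with $\|B\|<1$ and an orthonormal basis of eigenvectors $(v_j)$. Let $P$ be the projection onto $E=\mathrm{span}(v_1,\dots,v_n)$. For $n$ large, there is a unitary $U_0$ of $E$ such that
\begin{equation}\label{EQ_finite}
\|\psi-P\psi\|+\|U_0P\psi-U\psi\|<\varepsilon/2,\quad\psi\in F.
\end{equation}
This inequality persists if $B$, $(v_j)$, $P$ and $U_0$ are transported by a unitary operator close to the identity in norm. We use this twice.

First, since $D(A)$ is dense, we arrange that $E\subset D(A)$. Then $|\langle\xi,A\xi\rangle|$ is unbounded over the unit vectors $\xi$ of $D(A)\cap E^\perp$, for otherwise $A$ would be bounded. Second, let $R$ be the rotation by a fixed small angle $\vartheta$ in the plane spanned by $n^{-1/2}\sum_{j\leq n}v_j$ and such a vector $\xi$. For $j,l\leq n$,
$$
\langle Rv_j,ARv_l\rangle=n^{-1}\sin^2\!\vartheta\,\langle\xi,A\xi\rangle+O(1),
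$$
uniformly in $\xi$. We may therefore assume that $E\subset D(A)$ and that $a_{jl}=\langle v_j,Av_l\rangle$ satisfies $|a_{jl}|>\pi n^2/\varepsilon$ for $j,l\leq n$. Finally, we perturb the eigenvalues of $B$ slightly, so that they become rationally independent. By Kronecker's theorem, every unitary which is diagonal in $(v_j)$ is then a strong limit of operators $e^{\ii sB}$. It is thus approximated in arbitrarily small time.

We now isolate one coupling by averaging, in the spirit of \cite{AC,CMSB}. Fix $j<l\leq n$. Let $Z_1,\dots,Z_M$ be the diagonal operators which are the identity on $E^\perp$ and have eigenvalues $\pm1$ on $v_1,\dots,v_n$, with the same sign on $v_j$ and $v_l$. On $E$, the mean of the $Z_iAZ_i$ is $D+Y$. Here $D$ is the diagonal part of $PAP$, and the only nonzero entries of $Y$ are $a_{jl}$ and $a_{lj}$. Hence, uniformly on the unit ball of $E$,
$$
e^{\ii sD}\prod_{i=1}^MZ_ie^{-\ii sA/M}Z_i=e^{-\ii sY}+o(s).
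$$
The left side is unitary and $E$ is invariant under $Y$. By iteration, $e^{-\ii tY}$ is approximated on $E$ in a time arbitrarily close to $t$. By the Givens factorization, $U_0$ is a product of diagonal unitaries and of at most $n^2$ such rotations, each with $|a_{jl}|t\leq\pi/2$. Their total duration is less than $\varepsilon/2$. Together with (\ref{EQ_finite}), this shows that $B\in\mathcal O$.
\end{proof}

\begin{remark}
The operators without eigenvalues are residual in $\mathcal B$ for the strong topology \cite{Sim}. Hence every unbounded drift has a bounded control operator with no eigenvalue for which $\rho=0$.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

For the drifts of Assumption \ref{ASS_1}, once the phases are free, the slow observables are the only obstruction to fast control. They determine the small time reachable set exactly, and the temporal diameter up to a factor $17$. For one generic continuous potential, this answers the question of \cite{BCC} within this class of drifts. For a generic bounded control operator, unboundedness of the drift is the only condition.

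\subsection{Future Works}

We do not know whether Theorem \ref{TH_main} holds for scalar wave functions of several variables, where Remark \ref{REM_dim} blocks our proof, or with no hypothesis on the core. We also do not give a test for free phases when a particular smooth potential is prescribed. Proposition \ref{PRO_counter} shows that such a test must use more than the slow observables.

\end{document}
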